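# Sharp bounds on the gap between M-stationarity and strong stationarity for nonsmooth optimization problems with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems with vanishing constraints and locally Lipschitz data. A local minimizer at which the $\ell_1$ penalty is exact, as it is under NNAMCQ or calmness, is known to be M-stationary. We count the biactive indices at which a suitably chosen M-multiplier misses the sign conditions of strong stationarity. First, this number is at most the Hausdorff dimension of the set of weak multipliers. Second, the right-hand sides of the vanishing inequalities for which it is at least $q$, at some such minimizer, form a rectifiable set of codimension $q$. Conversely, every rectifiable set of codimension $q$ lies, up to a Hausdorff null set, in the exceptional set of some problem. Finally, under NNAMCQ and generalized convexity, local optimality is equivalent to strong stationarity for all right-hand sides outside countably many Lipschitz hypersurfaces. The Mordukhovich subdifferential is used throughout.

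**Keywords.** Vanishing constraints, M-stationarity, Strong stationarity, Nonsmooth optimization, Rectifiable sets.

**Mathematics Subject Classification.** 90C46, 90C31, 49J52, 28A75.

## 1. Introduction

Mathematical programs with vanishing constraints (MPVCs) go back to Achtziger and Kanzow [1]. We treat them in the form

$$
(P)\qquad \min f(x)\quad \text{s.t.}\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i\in I:=\{1,\dots,m\},
$$

with locally Lipschitz $f,G_i,H_i:\mathbb R^n\to\mathbb R$. The stationarity concepts for (P) differ at the *biactive* indices, where $G_i=H_i=0$. There, M-stationarity requires multipliers with $\mu_i^G\ge0$ and $\mu_i^G\mu_i^H=0$. Strong (S-) stationarity requires $\mu_i^G=0$ and $\mu_i^H\ge0$.

For smooth data, local minimizers are S-stationary if the active gradients are linearly independent [1, 12], and M-stationary under a Guignard-type constraint qualification (CQ) [13]. Nonsmooth MPVCs were studied by Kazemi and Kanzi [15]. Our starting point is the main theorem of Mokhtavayi, Heydari and Kanzi [17, Theorem 6]: for Lipschitz data, the no nonzero abnormal multiplier CQ (NNAMCQ) makes local minimizers M-stationary. That statement needs a correction of signs, given in Remark 1. The same conclusion is available under weaker CQs, such as asymptotic regularity [16] and relaxed constant positive linear dependence [20]. These results do not say at how many indices S-stationarity fails. The question matters because the sufficient condition [17, Theorem 7] needs an S-multiplier.

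Two lines of work come closest to this question. For smooth data, Gfrerer [11] and Benko and Gfrerer [3] sharpened M-stationarity. In particular, the strong M-stationarity of [11], for complementarity constraints, implicitly bounds the number of failing indices by the rank deficiency of the active gradients. The second line shows that CQs hold generically for smooth or definable data [4, 8, 19], and that Lipschitz programs with inequality constraints are calm for almost all right-hand sides [5]. Neither line settles the Lipschitz case. The multiplier set is then nonconvex, and S-stationarity can fail even for linear constraint functions with independent gradients.

Our aim is to strengthen the conclusion of [17, Theorem 6] for arbitrary locally Lipschitz data. We define a *defect* $\delta$ which counts the failing indices. Finite defect implies M-stationarity, and $\delta=0$ is S-stationarity. For local minimizers at which the $\ell_1$ penalty is exact, we prove the following.

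- The defect is at most the Hausdorff dimension of the set of weak multipliers (Theorem 3).
- Replace $G$ by $G-y$, and let $1\le q\le m$. The vectors $y\in\mathbb R^m$ for which some such minimizer has $\delta\ge q$ form an $(m-q)$-rectifiable set (Theorem 4, our main result).
- Every $(m-q)$-rectifiable set lies, up to an $\mathcal H^{m-q}$-null set, in an exceptional set of this kind (Theorem 5).

Exactness follows from either hypothesis used in [17], NNAMCQ or calmness. We make no claim under asymptotic regularity alone. To our knowledge, these three results are new. Theorem 4 resembles the theorems of Zajíček [21] and of Alberti, Ambrosio and Cannarsa [2] on singular sets of convex functions, but it assumes no convexity. Its proof extends a projection inequality of Engel, Mitsis, Pelekis and Reiher [9].

Section 2 collects the tools. Section 3 proves the necessary conditions and the converse. Section 4 combines them with a sufficient condition.

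## 2. Notations and preliminaries

We write $t^\pm:=\max\{\pm t,0\}$, and $B(x,r)$ is the closed Euclidean ball. For an index set $U$, the projection onto the coordinates in $U$ is written $p\mapsto\pi_Up=p_U$.

The symbol $\partial$ denotes the Mordukhovich subdifferential. For locally Lipschitz functions we use the following facts from [18]. The map $\partial\varphi$ has closed graph and is locally bounded by a Lipschitz constant of $\varphi$. At a local minimizer, $0\in\partial\varphi(x)$. Also, $\partial(\varphi_1+\varphi_2)\subseteq\partial\varphi_1+\partial\varphi_2$, with equality if one summand is $C^1$.

**Theorem 1.** [18, Theorem 10.49] *If $F:\mathbb R^n\to\mathbb R^k$ and $\theta:\mathbb R^k\to\mathbb R$ are locally Lipschitz, then*
$$\partial(\theta\circ F)(x)\subseteq\bigcup_{\lambda\in\partial\theta(F(x))}\partial\langle\lambda,F\rangle(x).$$

The next lemma is a form of the decrease principle [7].

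**Lemma 1.** *Let $\varphi$ be locally Lipschitz and $0\notin\partial\varphi(\hat x)$. There are $c,r>0$ such that, for every $x\in B(\hat x,r)$ and $t\in(0,r]$, some $z\in B(x,t)$ satisfies $\varphi(z)\le\varphi(x)-ct$.*

*Proof.* Choose $c,r$ so that all subgradients at points of $B(\hat x,2r)$ have norm greater than $c$. Let $z$ minimize $\varphi+c\|\cdot-x\|$ on $B(x,t)$. By the sum rule, $z$ is not an interior point. Hence $\varphi(z)+ct\le\varphi(x)$. □

Let $\mathcal H^k$ be the $k$-dimensional Hausdorff measure. A *$k$-dimensional Lipschitz graph* in $\mathbb R^N$ is a set $\{p\mid p_{U^c}=\phi(p_U)\}$, where $|U|=k$ and $\phi$ is Lipschitz on $\mathbb R^U$. A set is *$k$-rectifiable* if it is covered by countably many such graphs and an $\mathcal H^k$-null set. This is the usual countable rectifiability [10, 3.2.29]. Such a set has $\sigma$-finite $\mathcal H^k$ measure, and for $k=0$ it is countable. A *Lipschitz hypersurface* is the graph of a real Lipschitz function over an arbitrary hyperplane. We use freely that a Lipschitz function on a subset of $\mathbb R^k$ extends to a Lipschitz function on $\mathbb R^k$.

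**Theorem 2.** [10, 3.2.2 and 3.2.3] *Let $\psi:\mathbb R^k\to\mathbb R^k$ be Lipschitz, $k\ge1$. There are Borel sets $A_1,A_2,\dots$ such that each $\psi|_{A_l}$ is injective with Lipschitz inverse, and $\psi(\mathbb R^k\setminus\bigcup_lA_l)$ is Lebesgue null.*

## 3. Necessary Condition

Let $S$ be the feasible set of (P), and let $\hat x\in S$. We split $I$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $H_i(\hat x)$ and the second is the sign of $G_i(\hat x)$. Put $I_+:=I_{+0}\cup I_{+-}$ and $I_0:=I\setminus I_+$. For $\mu=(\mu^G,\mu^H)\in\mathbb R^{2m}$, let
$$L_\mu:=f+\sum_{i\in I}\big(\mu_i^GG_i-\mu_i^HH_i\big).$$

**Definition 1.** *The set $\Lambda(\hat x)$ of weak multipliers consists of all $\mu$ with $0\in\partial L_\mu(\hat x)$ and*
$$
\begin{aligned}
&\mu_i^G\ge0\ \ (i\in I_{00}\cup I_{+0}),&&\mu_i^G=0\ \ (i\in I_{0+}\cup I_{0-}\cup I_{+-}),\\
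&\mu_i^H\ge0\ \ (i\in I_{0-}),&&\mu_i^H=0\ \ (i\in I_+).
\end{aligned}\tag{3.1}
$$
*The point $\hat x$ is M-stationary if some $\mu\in\Lambda(\hat x)$ satisfies*
$$\mu_i^G\mu_i^H=0\qquad(i\in I_{00}).\tag{3.2}$$
*It is S-stationary if some $\mu\in\Lambda(\hat x)$ has $\mu_i^G=0$ and $\mu_i^H\ge0$ for all $i\in I_{00}$. Its defect is*
$$\delta(\hat x):=\min\Big\{\,\big|\{i\in I_{00}\mid\mu_i^H<0\}\big|\ :\ \mu\in\Lambda(\hat x),\ \mu^G_{I_{00}}=0\Big\},\qquad\min\emptyset:=\infty.$$

Thus a finite defect provides an M-multiplier that meets the S-conditions at all but $\delta(\hat x)$ indices.

Near $\hat x$, the function $L_{\mu'}-L_\mu$ has Lipschitz constant $O(\|\mu'-\mu\|)$. The sum rule therefore gives
$$\xi_\nu\in\partial L_{\mu^\nu}(x_\nu),\quad(x_\nu,\mu^\nu,\xi_\nu)\to(\hat x,\mu,0)\quad\Longrightarrow\quad0\in\partial L_\mu(\hat x).\tag{3.3}$$
In particular, $\Lambda(\hat x)$ is closed.

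**Remark 1.** Every $\mu\in\Lambda(\hat x)$ satisfies
$$0\in\partial f(\hat x)+\sum_{i\in I}\big[\mu_i^G\partial G_i(\hat x)+\partial(-\mu_i^HH_i)(\hat x)\big].$$
In [17] the last term is written $-\mu_i^H\partial H_i(\hat x)$. The two forms agree if $H_i$ is $C^1$, but in general the sign must stay inside. Take $m=1$, $G_1\equiv-1$, $H_1=\min\{x_1,x_2\}$ and $f=x_1+x_2$. The origin is optimal and satisfies the hypotheses of [17, Theorems 4 and 6]. However, $\nabla f=(1,1)$ is not a multiple of an element of $\partial H_1(0)=\{(1,0),(0,1)\}$. We keep the sign inside in NNAMCQ as well.

As in [14], we measure infeasibility by
$$\rho(x):=\sum_{i\in I}\Big[H_i(x)^-+\min\{G_i(x)^+,H_i(x)^+\}\Big].$$
This is the $\ell_1$ distance from $\Psi(x):=(G_i(x),H_i(x))_{i\in I}$ to $\mathfrak D:=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\}^m$.

**Definition 2.** *NNAMCQ holds at $\hat x$ if $\mu=0$ is the only vector satisfying (3.1), (3.2) and $0\in\partial(L_\mu-f)(\hat x)$. A point $\hat x\in S$ is an exact local minimizer if it is a local minimizer of $f+\kappa\rho$ on $\mathbb R^n$ for some $\kappa>0$.*

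Conditions (3.1) and (3.2) say that $(\mu_i^G,-\mu_i^H)_{i\in I}$ is a Mordukhovich normal to $\mathfrak D$ at $\Psi(\hat x)$ [13]. So NNAMCQ is the Mordukhovich criterion for metric regularity of $\Psi(\cdot)-\mathfrak D$ [18, 9.43 and 9.44]. It yields a bound $\operatorname{dist}(x,S)\le\beta\rho(x)$ near $\hat x$. This bound is equivalent to the calmness assumed in [17, Theorem 4], and it makes a local minimizer $\hat x$ exact [6, Proposition 2.4.3]. Hence all results on exact local minimizers apply under NNAMCQ and under calmness.

For $J\subseteq I_{00}$ define
$$\Phi_J:=f+\kappa\Big(\sum_{i\in I_{0+}\cup J}|H_i|+\sum_{i\in I_{0-}\cup(I_{00}\setminus J)}H_i^-+\sum_{i\in I_{+0}}G_i^+\Big).$$
The biactive functions $G_i$ do not occur in $\Phi_J$. Clearly $\Phi_J(\hat x)=f(\hat x)$ and $\Phi_J\le\Phi_{I_{00}}$.

**Lemma 2.** *Let $\hat x$ be an exact local minimizer with constant $\kappa$, and let $J\subseteq I_{00}$.*

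(a) *For all $z$ near $\hat x$ with $G_i(z)\le0$ $(i\in I_{00}\setminus J)$, we have $\Phi_J(z)\ge f(\hat x)$.*

(b) *If $0\in\partial\Phi_J(\hat x)$, then $\delta(\hat x)\le|J|$.*

*Proof.* (a) Near $\hat x$ we have $G_i<0$ for $i\in I_{0-}\cup I_{+-}$, and $H_i>0$ for $i\in I_+$. The $i$-th term of $\rho$ never exceeds $|H_i|$. It equals $H_i^-$ where $G_i\le0$, and it is at most $G_i^+$ where $H_i>0$. Thus $\Phi_J(z)\ge f(z)+\kappa\rho(z)\ge f(\hat x)$.

(b) Write $\Phi_J=\theta\circ(f,\Psi)$ with $\theta$ convex and separable. Theorem 1 gives $\mu$ with $0\in\partial L_\mu(\hat x)$. Here $\mu_i^G\in[0,\kappa]$ on $I_{+0}$, $\mu_i^H\in[-\kappa,\kappa]$ on $I_{0+}\cup J$, and $\mu_i^H\in[0,\kappa]$ on $I_{0-}\cup(I_{00}\setminus J)$. All other entries vanish. □

Our first result holds at every exact local minimizer.

**Theorem 3.** *Let $\hat x$ be an exact local minimizer of (P), and put $\delta:=\delta(\hat x)$. Then $\delta\le|I_{00}|$, so $\hat x$ is M-stationary. If $\delta\ge1$, there is $J\subseteq I_{00}$ with $|J|=\delta$ such that $\{\mu^G_J\mid\mu\in\Lambda(\hat x)\}$ has nonempty interior in $\mathbb R^J$. Consequently,*
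$$\mathcal H^{\delta}(\Lambda(\hat x))>0\qquad\text{and}\qquad\delta\le\dim_H\Lambda(\hat x).$$
*In particular, $\hat x$ is S-stationary if $\mathcal H^1(\Lambda(\hat x))=0$.*

*Proof.* Put $K:=I_{00}$. By Lemma 2(a), $\hat x$ locally minimizes $\Phi_K$, so $\delta\le|K|$ by Lemma 2(b). This settles the case $\delta=0$, and we assume $\delta\ge1$.

By Lemma 2(b), Lemma 1 applies to every $\Phi_J$ with $|J|<\delta$. Choose common constants $c,r$, with $r$ so small that Lemma 2(a) holds on $B(\hat x,2r)$ for all $J\subseteq K$. Let $\ell>0$ be a Lipschitz constant of all $G_i$ on this ball, and put $\sigma:=c/(2m\ell)$.

Fix $s\in[0,\sigma]^K$. For $t\in(0,r]$, let $x_t$ minimize
$$\Phi_K(x)+\sum_{i\in K}s_i\big(G_i(x)+\ell t\big)^++\|x-\hat x\|^2$$
on $B(\hat x,r)$. The value at $\hat x$ is at most $f(\hat x)+ct/2$, and $\Phi_K\ge f(\hat x)$ on the ball. Therefore
$$\|x_t-\hat x\|^2\le ct/2,\qquad\Phi_K(x_t)\le f(\hat x)+ct/2.$$

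Let $J_t:=\{i\in K\mid G_i(x_t)>-\ell t\}$. We claim that $|J_t|\ge\delta$. Otherwise, Lemma 1 gives $z\in B(x_t,t)$ with
$$\Phi_{J_t}(z)\le\Phi_K(x_t)-ct<f(\hat x).$$
For $i\in K\setminus J_t$ we have $G_i(z)\le G_i(x_t)+\ell t\le0$. This contradicts Lemma 2(a).

For small $t$, the point $x_t$ is interior to the ball. As in Lemma 2(b), Theorem 1 gives $\mu^t$ satisfying (3.1) and
$$2(\hat x-x_t)\in\partial L_{\mu^t}(x_t),\qquad\|\mu^t\|_\infty\le\max\{\kappa,\sigma\},\qquad(\mu^t)^G_i=s_i\quad(i\in J_t).$$
Let $t\to0$ along a sequence on which $J_t$ is constant and $\mu^t$ converges. By (3.3), the limit $\mu$ lies in the compact set
$$\Lambda':=\{\mu\in\Lambda(\hat x)\mid\|\mu\|_\infty\le\max\{\kappa,\sigma\}\},$$
and $\mu_i^G=s_i$ for at least $\delta$ indices $i\in K$.

Since $s$ was arbitrary, the cube $[0,\sigma]^K$ is covered by the finitely many closed sets
$$\{s\in\mathbb R^K\mid s_J=\mu_J^G\text{ for some }\mu\in\Lambda'\},\qquad J\subseteq K,\ |J|=\delta.$$
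One of them has an interior point, which gives the required $J$. The remaining assertions follow because projections do not increase Hausdorff measure. □

For $C^1$ data, $\Lambda(\hat x)$ is a polyhedron, and Theorem 3 reduces to a linear dimension count of the kind implicit in [11]. Example 1 below shows how different the nonsmooth case is.

We next show that a large defect is rare. This needs two lemmas. The case $h=|K|$ of the first is, with constant 1, the inequality [9, Theorem 1.5]. The opening paragraph of our proof is the argument given there.

**Lemma 3.** *Let $K$ be finite, $1\le h\le|K|$, and let $A\subset\mathbb Z^K$ be finite. Suppose that no $a,b\in A$ satisfy $b_i>a_i$ for $h$ or more indices $i$. Then*
$$|A|\le h^{\binom{|K|}{h}}\sum_{T\subseteq K,\ |T|=h-1}|\pi_TA|.$$

*Proof.* Fix $R=\{i_1,\dots,i_h\}\subseteq K$ and put $D_0:=\pi_RA$. For $j=1,\dots,h$, let $B_j$ consist of the lowest point of $D_{j-1}$ on each line that is parallel to the $i_j$-th axis and meets $D_{j-1}$. Put $D_j:=D_{j-1}\setminus B_j$. From any point of $D_j$ we can reach a point of $D_{j-1}$ by strictly lowering coordinate $i_j$ alone. A point of $D_h$ would therefore exceed some point of $D_0$ in all $h$ coordinates, which is excluded. So $B_1,\dots,B_h$ partition $\pi_RA$. On $B_j$, coordinate $i_j$ is a function of the other coordinates in $R$.

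Do this for every $R$ of size $h$, and classify the points $a\in A$ by the parts that contain their projections $\pi_Ra$. There are at most $h^{\binom{|K|}{h}}$ classes. For a given class, let $T\subseteq K$ be minimal such that $\pi_T$ is injective on it. If $T$ contained a set $R$ of size $h$, one coordinate in $R$ would be a function of the others on this class, and it could be deleted from $T$. Hence $|T|\le h-1$. Enlarging $T$ to size $h-1$, we see that the class has at most $|\pi_TA|$ elements. □

**Lemma 4.** *Let $\{1,\dots,N\}$ be the disjoint union of $K$ and $O$. Let $1\le q\le|K|$ and $C>0$. Suppose that $Y\subset\mathbb R^N$ is bounded and*
$$\big|\{i\in K\mid p_i'-p_i>C\|p_O'-p_O\|\}\big|\le|K|-q\qquad\text{for all }p,p'\in Y.\tag{3.4}$$
*Then $Y$ is $(N-q)$-rectifiable and $\mathcal H^{N-q}(Y)<\infty$. If $q=1$, then $Y$ lies in a Lipschitz hypersurface.*

*Proof.* Property (3.4) passes to the closure, so we may assume that $Y$ is compact. Put $h:=|K|-q+1$ and $k:=N-q$. Let $\mathcal U$ be the family of sets $T\cup O$ with $T\subseteq K$ and $|T|=h-1$. Each of them has $k$ elements.

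*Step 1: hypersurfaces.* Let $R\subseteq K$ with $|R|=h$. The open cone
$$Q:=\{u\in\mathbb R^{R\cup O}\mid\min_{i\in R}u_i>C\|u_O\|\}$$
contains the vector $e$ with entries $1$ on $R$ and $0$ on $O$. By (3.4), differences of points of $\pi_{R\cup O}Y$ avoid $Q\cup(-Q)$. So the component along $e$ of such a difference is bounded by a fixed multiple of its component in $e^\perp$. Hence $\pi_{R\cup O}Y$ lies in a Lipschitz hypersurface over $e^\perp$. For $q=1$ we have $R=K$, which proves the last assertion.

*Step 2: a projection inequality.* We discretize as in [9, Section 3.2]. For a compact set $Z\subseteq Y$ and $\varepsilon>0$, let $Z_\varepsilon:=\{\lfloor p/\varepsilon\rfloor\mid p\in Z\}\subset\mathbb Z^N$. Fix an integer $M>C\sqrt N+1$. Group the points $a\in Z_\varepsilon$ by the vector $a_O$ and by the residues of $a_K$ modulo $M$.

Suppose that $a,b$ lie in one group and come from $p,p'\in Z$. If $i\in K$ and $b_i>a_i$, then
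$$p_i'-p_i>(M-1)\varepsilon>C\sqrt N\varepsilon\ge C\|p_O'-p_O\|.$$
By (3.4), Lemma 3 applies to the $K$-coordinates of each group. Groups with different $a_O$ have disjoint images under every $\pi_U$, $U\in\mathcal U$, and there are $M^{|K|}$ residue vectors. Hence
$$|Z_\varepsilon|\le M^{|K|}h^{\binom{|K|}{h}}\sum_{U\in\mathcal U}|\pi_UZ_\varepsilon|.$$
If $k=0$, the right side is bounded independently of $\varepsilon$. Then $Y$ is finite and the proof is complete.

Let $k\ge1$. The set $Z$ is covered by $|Z_\varepsilon|$ cubes of side $\varepsilon$. Moreover, $\varepsilon^k|\pi_UZ_\varepsilon|$ is at most the Lebesgue measure of the $\sqrt N\varepsilon$-neighborhood of the compact set $\pi_UZ$. Letting $\varepsilon\to0$, we obtain
$$\mathcal H^k(Z)\le C'\sum_{U\in\mathcal U}\mathcal H^k(\pi_UZ),\tag{3.5}$$
with $C'$ independent of $Z$. In particular, $\mathcal H^k(Y)<\infty$.

*Step 3: rectifiability.* Fix $U\in\mathcal U$ and $j\notin U$. By Step 1, $\pi_{U\cup\{j\}}Y\subseteq\gamma(\mathbb R^k)$ for some Lipschitz map $\gamma$. Apply Theorem 2 to $\psi:=\pi_U\circ\gamma$. We get sets $A_l$ and a Borel null set $\mathcal N_{U,j}\subset\mathbb R^U$ such that every $p\in Y$ with $p_U\notin\mathcal N_{U,j}$ satisfies
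$$p_j=\gamma_j\big((\psi|_{A_l})^{-1}(p_U)\big)\quad\text{for some }l.$$
Each function on the right extends to a Lipschitz function on $\mathbb R^U$. Put $\mathcal N_U:=\bigcup_{j\notin U}\mathcal N_{U,j}$. Choosing one $l$ for each $j\notin U$, we see that countably many $k$-dimensional Lipschitz graphs cover $\{p\in Y\mid p_U\notin\mathcal N_U\}$.

It remains to treat the Borel set $Y_0:=\{p\in Y\mid p_U\in\mathcal N_U\text{ for all }U\in\mathcal U\}$. By (3.5), its compact subsets are $\mathcal H^k$-null. The restriction of $\mathcal H^k$ to $Y$ is a finite Borel measure, hence inner regular. Thus $\mathcal H^k(Y_0)=0$. □

Now we let the right-hand sides of the vanishing inequalities vary. We also allow further parameters $w\in\mathbb R^d$, $d\ge0$. Assume that $f,G_i,H_i$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^d$, and put $N:=m+d$. For $p=(y,w)\in\mathbb R^N$, consider
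$$
(P_p)\qquad\min_x f(x,w)\quad\text{s.t.}\quad H_i(x,w)\ge0,\quad\big(G_i(x,w)-y_i\big)H_i(x,w)\le0,\quad i\in I.
$$
For $d=0$, neither $f$ nor $H$ is perturbed. Taking $d=m$ and $H_i(x,w)=H_i(x)+w_i$ gives, up to the sign of $y$, the parameterized problem of [17]. For $1\le q\le m$, let
$$E_q:=\{p\in\mathbb R^N\mid(P_p)\text{ has an exact local minimizer of defect at least }q\}.$$

**Theorem 4.** *For locally Lipschitz data and $1\le q\le m$, the set $E_q$ is $(N-q)$-rectifiable. Moreover, $E_1$ is covered by countably many Lipschitz hypersurfaces.*

*In particular, for $p$ outside an $(N-q)$-rectifiable set, every local minimizer of $(P_p)$ satisfying NNAMCQ has an M-multiplier that meets the S-conditions at all but at most $q-1$ biactive indices.*

*Proof.* For each $p=(y,w)\in E_q$, choose an exact local minimizer $x(p)$ of defect at least $q$, with an integer penalty constant $\kappa$. Let $K$ be its biactive set. Then $|K|\ge q$ by Theorem 3. Write $\Phi_J^p$ for the functions $\Phi_J$ of $(P_p)$ at $x(p)$. By Lemmas 1 and 2, there are rational $c,r>0$ with the following properties.

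(A) If $J\subseteq K$, $z\in B(x(p),2r)$ and $G_i(z,w)\le y_i$ for all $i\in K\setminus J$, then $\Phi_J^p(z)\ge f(x(p),w)$.

(B) If $J\subseteq K$, $|J|=q-1$ and $0<t\le r$, then some $z\in B(x(p),t)$ satisfies $\Phi_J^p(z)\le f(x(p),w)-ct$.

Choose also $a\in\mathbb Q^{n+N}$ within distance $r/2$ of $(x(p),p)$. Label $p$ by $\kappa,c,r,a$ and the five index sets of $x(p)$. There are countably many labels. By Lemma 4, it suffices to verify (3.4) for the bounded set $Y$ of all $p$ with a given label.

Put $O:=\{1,\dots,N\}\setminus K$. On $Y$, the functions $\Phi_J^p$ are given by fixed formulas that do not involve $y_K$. So $\Phi_J^p(z)$ and $G_i(z,w)$ are locally Lipschitz functions of $(z,p_O)$. Let $\ell\ge1$ be a common Lipschitz constant for them on the compact set $\{(z,p_O)\mid(z,p)\in B(a,2r)\}$, and put
$$C:=\ell+2\ell^2/c.$$

Take $p=(y,w)$ and $p'=(y',w')$ in $Y$. Write $x:=x(p)$, $x':=x(p')$ and $\Delta:=\|p_O'-p_O\|$. We have $\|x-x'\|\le r$ and $\|p-p'\|\le r$. Property (A) for $p$, with $J=K$ and $z=x'$, gives
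$$f(x,w)\le\Phi_K^p(x')\le\Phi_K^{p'}(x')+\ell\Delta=f(x',w')+\ell\Delta.\tag{3.6}$$

Suppose that (3.4) fails for this pair. Then there is $J\subseteq K$ with $|J|=q-1$ and
$$\eta:=\min_{i\in K\setminus J}(y_i'-y_i)>C\Delta.$$
Put $t:=\eta/\ell-\Delta$. Then $2\ell\Delta/c<t\le r$. Take $z$ from (B) for $p$, and note that $z\in B(x',2r)$. For $i\in K\setminus J$ we have $G_i(x,w)=y_i$, so
$$G_i(z,w')\le y_i+\ell(t+\Delta)=y_i+\eta\le y_i'.$$
Hence (A) for $p'$ applies to $z$. Together with (B) and (3.6), it gives
$$
\begin{aligned}
f(x',w')&\le\Phi_J^{p'}(z)\le\Phi_J^p(z)+\ell\Delta\le f(x,w)-ct+\ell\Delta\\
&\le f(x',w')-ct+2\ell\Delta<f(x',w').
\end{aligned}
$$
This contradiction proves (3.4). □

**Corollary 1.** *Let $V\subset\mathbb R^N$ be a linear subspace of dimension $j<m$. For almost every $p_0\in\mathbb R^N$, all exact local minimizers of all problems $(P_p)$ with $p\in p_0+V$ have defect at most $j$.*

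*Proof.* The projection of $E_{j+1}$ onto the $(N-j)$-dimensional space $V^\perp$ has $\sigma$-finite $\mathcal H^{N-j-1}$ measure, so it is Lebesgue null. □

The following converse shows that, for $d=0$, Theorem 4 describes the exceptional sets exactly up to null sets. It uses the convex function $g(a,b):=\max\{-b,\,b-a\}$, which satisfies
$$g(a,b)\ge0\ \text{ if }b\ge0,\ ab\le0,\qquad\partial g(0,0)=\{(-\alpha,2\alpha-1)\mid0\le\alpha\le1\}.\tag{3.7}$$

**Theorem 5.** *Let $d=0$ and $1\le q\le m$. For $x=(u,v,\tau)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, put $G_i(x):=u_i$ and $H_i(x):=v_i$. Let $\Gamma_1,\Gamma_2,\dots$ be $(m-q)$-dimensional Lipschitz graphs in $\mathbb R^m$. Then there is a locally Lipschitz $f$ such that, for every $y\in\bigcup_l\Gamma_l$, the problem $(P_y)$ has a local minimizer of defect $q$ satisfying NNAMCQ. Every weak multiplier at this minimizer violates the S-conditions at exactly $q$ indices.*

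*Consequently, a set $Y\subseteq\mathbb R^m$ is $(m-q)$-rectifiable if and only if $\mathcal H^{m-q}(Y\setminus E_q)=0$ for some problem with locally Lipschitz data.*

*Proof.* Fix $l$ and write $\Gamma_l=\{y\mid y_K=\phi(y_O)\}$, where $|K|=q$ and $O=I\setminus K$. Let $\beta$ be a Lipschitz constant of $\phi$ for the $\ell_1$ norms, and define
$$f_l(u,v):=\sum_{i\in K}g\big(u_i-\phi_i(u_O),v_i\big)-\beta\sum_{j\in O}u_j.$$
Take a Lipschitz function $\chi$ that equals $1$ near $0$ and is supported in $(-\frac12,\frac12)$. Then $f(u,v,\tau):=\sum_l\chi(\tau-l)f_l(u,v)$ is locally Lipschitz, and $f=f_l$ for $\tau$ near $l$.

For $y\in\Gamma_l$, let $\hat x$ be the point with $u=y$, $v_K=0$, $v_O=(1,\dots,1)$ and $\tau=l$. Its index sets are $I_{00}=K$ and $I_{+0}=O$. A feasible point $x$ near $\hat x$ has $u_O\le y_O$, and $g(u_i-y_i,v_i)\ge0$ for $i\in K$ by (3.7). Since $g$ is 1-Lipschitz in its first argument,
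$$f(x)-f(\hat x)\ge-\|\phi(u_O)-\phi(y_O)\|_1+\beta\|u_O-y_O\|_1\ge0.$$
So $\hat x$ is a local minimizer. The gradients of the $G_i$ and $H_i$ are linearly independent, so NNAMCQ holds, and $\delta(\hat x)$ is finite by Theorem 3.

If $\mu\in\Lambda(\hat x)$, then $(-\mu^G,\mu^H,0)\in\partial f(\hat x)$. For $i\in K$, the variables $u_i,v_i$ enter $f_l$ only through the $i$-th copy of $g$. Theorem 1 therefore gives $(-\mu_i^G,\mu_i^H)\in\partial g(0,0)$, and so $\mu_i^H=2\mu_i^G-1$. Thus the S-conditions fail at every $i\in K$, and $\delta(\hat x)=q$. The final equivalence follows from this construction and Theorem 4. □

**Remark 2.** In Theorem 5 the constraint gradients are linearly independent for every $y$. So Theorem 4 is not a consequence of genericity of that property.

Exactness cannot be dropped from Theorem 4. Let $n=m=1$, $f(x)=-x$, $H_1\equiv1$ and $G_1(x)=\int_0^x\operatorname{dist}(t,\mathcal C)\,dt$, where $\mathcal C$ is the Cantor set. The function $G_1$ is strictly increasing. Each $x\in\mathcal C$ solves $(P_y)$ for $y=G_1(x)$ and has no multiplier, because $G_1'(x)=0$. These values of $y$ are uncountable, whereas $E_1$ is countable.

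## 4. Sufficient Condition

We now relate the defect to sufficient conditions, using the generalized convexity notions employed in [17].

**Definition 3.** *A locally Lipschitz $\varphi$ is $\partial$-quasiconvex at $\hat x$ if $\varphi(x)\le\varphi(\hat x)$ implies $\langle\xi,x-\hat x\rangle\le0$ for all $\xi\in\partial\varphi(\hat x)$. It is $\partial$-pseudoconvex at $\hat x$ if the same implication holds with both inequalities strict.*

The next theorem adapts the argument of [12] and [17, Theorem 7] to the signs of Remark 1. We include it for the sake of Corollary 2.

**Theorem 6.** *Let $\hat x\in S$ and $\mu\in\Lambda(\hat x)$ with $\mu^G_{I_{00}}=0$. Put $J:=\{i\in I_{00}\mid\mu_i^H<0\}$. Suppose that, at $\hat x$, the function $f$ is $\partial$-pseudoconvex and all functions $\mu_i^GG_i$ and $-\mu_i^HH_i$ are $\partial$-quasiconvex. Then $\hat x$ locally minimizes $f$ on $\{x\in S\mid H_i(x)=0,\ i\in J\}$. If $J=\emptyset$, it is a local minimizer of (P).*

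*Proof.* Let $x$ belong to this set and be close to $\hat x$. Then $H_i(x)=0$ for $i\in I_{0+}\cup J$, and $G_i(x)\le0$ for $i\in I_{+0}$. So each of the functions $\mu_i^GG_i$ and $-\mu_i^HH_i$ is nonpositive at $x$ and zero at $\hat x$. By the sum rule, there is $\xi\in\partial f(\hat x)$ such that $-\xi$ is a sum of subgradients of these functions at $\hat x$. Quasiconvexity gives $\langle\xi,x-\hat x\rangle\ge0$, and pseudoconvexity gives $f(x)\ge f(\hat x)$. □

**Corollary 2.** *For every family $(P_p)$ with locally Lipschitz data there is a countable union $Z\subset\mathbb R^N$ of Lipschitz hypersurfaces with the following property. Let $p\notin Z$, and let $\hat x$ be a feasible point of $(P_p)$ at which NNAMCQ or calmness holds. Suppose that, as functions of $x$ at $\hat x$, the objective is $\partial$-pseudoconvex and $G_i$ $(i\in I_{+0})$, $-H_i$ $(i\in I_0)$ and $H_i$ $(i\in I_{0+})$ are $\partial$-quasiconvex. Then $\hat x$ is a local minimizer if and only if it is S-stationary.*

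*Proof.* Take $Z\supseteq E_1$ from Theorem 4. If $\hat x$ is a local minimizer, it is exact, and so it has defect $0$. The converse is Theorem 6 with $J=\emptyset$, since nonnegative multiples and constant shifts preserve $\partial$-quasiconvexity. □

The set $Z$ cannot be omitted, even for convex $f$ and linear $G,H$. For $f=g(u,v)$, $G_1=u$, $H_1=v$ and $y=0$, the origin is a global minimizer of defect $1$, by (3.7).

We close with an illustration of Theorem 3.

**Example 1.** On $\mathbb R^m\times\mathbb R^m$, let $G_i=u_i$, $H_i=v_i$ and
$$f:=\min_{j\in I}f_j,\qquad f_j(u,v):=g(u_j,v_j)+\sum_{i\ne j}v_i.$$
By (3.7), the origin is a global minimizer. It satisfies NNAMCQ, and all $m$ indices are biactive.

Since $f$ is a minimum of the $f_j$, we have $\partial f(0)\subseteq\bigcup_j\partial f_j(0)$. Equality holds, because $f=f_j$ near the points with $v=0$, $u_j=0$ and $u_i<0$ for $i\ne j$. Writing $e_j$ for the unit vectors and $\mathbf 1:=\sum_je_j$, we obtain
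$$\Lambda(0)=\bigcup_{j\in I}\big\{\big(\alpha e_j,\ \mathbf 1-2(1-\alpha)e_j\big)\mid0\le\alpha\le1\big\}.$$
The components $\mu^G$ span $\mathbb R^m$, so a linear dimension count gives only $\delta(0)\le m$. But $\Lambda(0)$ is a finite union of segments, and Theorem 3 gives $\delta(0)\le1$. This is the exact value for every $m$.

## 5. Conclusion

For Lipschitz problems with vanishing constraints, we measured the gap between M- and S-stationarity at exact local minimizers. These include all local minimizers satisfying NNAMCQ or calmness. A defect $q\ge1$ forces the weak multipliers to have positive $q$-dimensional measure. It also confines the right-hand side to a rectifiable set of codimension $q$, and this description is optimal up to null sets. Under NNAMCQ and generalized convexity, S-stationarity is therefore necessary and sufficient for local optimality outside countably many Lipschitz hypersurfaces of right-hand sides.

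## References

[1] W. Achtziger and C. Kanzow, *Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications*, Math. Program., 114 (2008), 69–99.

[2] G. Alberti, L. Ambrosio, and P. Cannarsa, *On the singularities of convex functions*, Manuscripta Math., 76 (1992), 421–435.

[3] M. Benko and H. Gfrerer, *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, Optimization, 67 (2018), 1–23.

[4] J. Bolte, A. Hochart, and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), 1867–1891.

[5] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), 165–174.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[7] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

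[8] D. Dorsch, V. Shikhman, and O. Stein, *Mathematical programs with vanishing constraints: critical point theory*, J. Global Optim., 52 (2012), 591–605.

[9] K. Engel, T. Mitsis, C. Pelekis, and C. Reiher, *Projection inequalities for antichains*, Israel J. Math., 238 (2020), 61–90; arXiv:1812.06496.

[10] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[11] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), 898–931.

[12] T. Hoheisel and C. Kanzow, *First- and second-order optimality conditions for mathematical programs with vanishing constraints*, Appl. Math., 52 (2007), 495–514.

[13] T. Hoheisel and C. Kanzow, *Stationary conditions for mathematical programs with vanishing constraints using weak constraint qualifications*, J. Math. Anal. Appl., 337 (2008), 292–310.

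[14] T. Hoheisel, C. Kanzow, and J. Outrata, *Exact penalty results for mathematical programs with vanishing constraints*, Nonlinear Anal., 72 (2010), 2514–2526.

[15] S. Kazemi and N. Kanzi, *Constraint qualifications and stationary conditions for mathematical programming with non-differentiable vanishing constraints*, J. Optim. Theory Appl., 179 (2018), 800–819.

[16] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Anal. Optim., 1 (2020); arXiv:2006.09734.

[17] H. Mokhtavayi, A. Heydari, and N. Kanzi, *Necessary and sufficient conditions for M-stationarity of nonsmooth optimization problems with vanishing constraints*, Comput. Methods Differ. Equ., 9 (2021), 347–357.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[19] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), 851–863.

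[20] M. Xu and J. J. Ye, *Relaxed constant positive linear dependence constraint qualification for disjunctive programs*, arXiv:2204.09869.

[21] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces*, Czechoslovak Math. J., 29 (1979), 340–348.
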